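# The Price of an Unknown Peak Frequency in Nonparametric $\mathcal H_\infty$-Norm Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—If the peak of the gain of a linear system is known, its $\mathcal H_\infty$ norm can be estimated from $T$ unit-power samples in white Gaussian output noise with mean-squared error about $\sigma^2/T$. We determine how many samples are lost, as $T\to\infty$, when the peak must be found as well. No frequency grid or model order is assumed, and the system may be multivariable, but it must have a single nondegenerate peak in $(0,\pi)$ and a known decay class. If the impulse response is $O(\rho^k)$, the local minimax loss is asymptotic to
$$\frac32\left(\frac{\sigma\,T\log^2T}{36\,\kappa\log^2\rho}\right)^{2/3}$$
samples, where $\kappa$ is the curvature of the peak. If the impulse response has a finite moment of order $\alpha>2$, the loss has exact order $T^{2\alpha/(3\alpha-2)}$. For $\alpha=2$, at least a fixed fraction of the data is lost. Under exponential decay we also find the exact asymptotic error for the peak frequency itself. The lower bounds hold for every causal input design. The matching upper bounds use a sinusoid whose sign is reversed once per effective memory length of the system.

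## I. INTRODUCTION

Robust control design needs the largest gain, or $\mathcal H_\infty$ norm, of the difference between a plant and its model. This difference has no model of its own, so its norm must be measured. If the frequency of largest gain were known, one sinusoid would suffice. The basic question about model-free gain estimation is therefore how much it costs not to know that frequency.

Power iterations [1] search for the worst-case input directly, but they are inconsistent in noise [2]. Müller, Valenzuela, Proutiere and Rojas [3] cast the search as a multi-armed bandit on a fixed frequency grid. They formulated two problems, gain estimation and regret minimization, and studied the second. Matching regret bounds on the grid followed in [4], [5]. Tu, Boczar and Recht [6] stressed that a grid and the continuum of frequencies must be distinguished. For finite impulse response (FIR) filters of length $r$, they placed the worst-case estimation error between the orders $\sqrt{r/T}$ and $\sqrt{r\log r/T}$.

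The closest statistical work concerns sequential estimation of the maximum of an $\alpha$-smooth regression function. The optimal rate for its location is $T^{-(\alpha-1)/2\alpha}$ [7], [8]. Its height can be estimated at rate $T^{-1/2}$ [9], for every $\alpha>2$ [10]. This is also the rate for a known location, so it does not reveal the cost of the search. Second-order minimax risks are known for some problems with a fixed design [11], and trade-offs between regret and inference are studied in [12]. To our knowledge, the second-order risk of estimating a maximum by adaptive experiments has not been determined.

This paper determines that risk for the $\mathcal H_\infty$ norm. We work with one trajectory, no grid, and any fixed number of inputs and outputs. For systems with a single nondegenerate interior peak, we obtain the following local minimax results.

1. Under exponential decay, we find the number of lost samples, including its constant.
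2. Under polynomial decay with $\alpha>2$ moments, we find its exact order. For $\alpha=2$, the accuracy available with a known peak cannot be reached even to first order.
3. Under exponential decay, we find the exact asymptotic risk for the peak frequency. This includes the gain estimation criterion of [3] with the grid removed.

Section II sets up the problem and Section III gives the lower bounds. Section IV presents an algorithm that matches them, Section V treats FIR filters as an example, and Section VI concludes. The proofs are in the Appendix.

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the largest singular value, and $\langle M,M'\rangle:=\operatorname{Re}\operatorname{tr}(M^HM')$. A frequency response is written $G(\omega)$, and primes on functions denote derivatives in $\omega$. All limits are taken as $T\to\infty$.

## II. PROBLEM STATEMENT

### A. Problem set-up

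Let $G(\omega)=\sum_{k\ge0}g_ke^{-j\omega k}$, where the $g_k$ are real matrices with $m$ columns. The system starts at rest, and we observe
$$y_t=\sum_{k\ge0}g_ku_{t-k}+e_t,\qquad t=1,\dots,T .$$
The $e_t\sim\mathcal N(0,\sigma^2\mathbf I)$ are independent, and $\sigma>0$ and $T$ are known. A *strategy* $\pi$ chooses $u_t$ from $y_1,\dots,y_{t-1}$ and independent random numbers, subject to $\sum_t|u_t|^2\le T$. It then returns an estimate. Feedback and arbitrary power spreading are allowed.

Put $f(\omega):=\|G(\omega)\|$ and $\beta:=\|G\|_\infty=\max_\omega f(\omega)$.

**Definition 1** A system with a $C^2$ frequency response is *regular* if $f$ has a unique maximizer $\omega^*$ in $[0,\pi]$, this maximizer lies in $(0,\pi)$, the largest singular value of $G(\omega^*)$ is simple, and $\kappa:=-f''(\omega^*)>0$.

Prior knowledge is expressed by one of the norms
$$\|G\|_{\exp}:=\sup_k\rho^{-k}\|g_k\|,\qquad \|G\|_{\rm pol}:=\sum_k(1+k)^\alpha\|g_k\|,$$
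with $0<\rho<1$ and $\alpha\ge2$. Exponential decay is the usual assumption in identification for robust control [13].

Fix a regular $G_0$ whose relevant norm is finite. Let $\mathcal B_{\exp}$ or $\mathcal B_{\rm pol}$ be the ball of radius $\delta$ around $G_0$. Throughout, $\delta>0$ is any sufficiently small number that does not depend on $T$. All systems in the ball are then regular (Appendix A).

### B. Objective

An oracle that knows $\omega^*$ and the best input direction attains mean-squared error $\sigma^2/T+O(T^{-2})$ with a sinusoid. The term $\sigma^2/T$ is the Cramér–Rao bound even when $G$ is known up to a scale factor. We consider two problems.

- **Norm estimation.** The strategy returns $\hat\beta$. Following Hodges and Lehmann [14], its *deficiency* $\mathcal D^\pi(G,T)$ is defined by
$$\mathbb E\{(\hat\beta-\beta)^2\}=\frac{\sigma^2}{T}\left(1+\frac{\mathcal D^\pi(G,T)}{T}\right).$$
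When it is $o(T)$, the deficiency is asymptotically the number of samples lost relative to the oracle.

- **Peak estimation.** The strategy returns $\hat\omega\in[0,\pi]$. It is scored by $\mathbb E\{(\hat\omega-\omega^*)^2\}$ or, as in problem (GE) of [3], by $\mathbb E\{(\beta^2-f(\hat\omega)^2)^2\}$.

The answers are expressed through $r_T:=\log T/\log(1/\rho)$ and
$$\Psi(r):=\frac32\left(\frac{\sigma r^2T}{4\kappa}\right)^{2/3},\qquad V:=\frac{\sigma^2r_T^2}{4\kappa^2T},\tag{1}$$
where $\kappa$ is the curvature of the true system $G$.

## III. LOWER BOUNDS

On a fixed grid with a unique best frequency, the search is cheap. After $\log^2T$ experiments per frequency, the probability of a wrong choice is below every power of $T$. Without the grid, the cost is polynomial.

**Theorem 1** *Let $G_0$ be regular. The following bounds hold for every strategy, even one that depends on $G_0$ and $\delta$.*

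*(a) If $\|G_0\|_{\exp}<\infty$, then*
$$\liminf_{T\to\infty}\ \sup_{G\in\mathcal B_{\exp}}\frac{\mathcal D^\pi(G,T)}{\Psi(r_T/3)}\ge1 .$$

*(b) If $\alpha\ge2$ and $\|G_0\|_{\rm pol}<\infty$, there is $c>0$, independent of $\pi$, such that for all large $T$*
$$\sup_{G\in\mathcal B_{\rm pol}}\mathcal D^\pi(G,T)\ge c\,T^{2\alpha/(3\alpha-2)} .$$

*(c) If $\|G_0\|_{\exp}<\infty$, then both quantities*
$$\sup_{G\in\mathcal B_{\exp}}\frac{\mathbb E\{(\hat\omega-\omega^*)^2\}}{V},\qquad \sup_{G\in\mathcal B_{\exp}}\frac{\mathbb E\{(\beta^2-f(\hat\omega)^2)^2\}}{3\beta^2\kappa^2V^2}\tag{2}$$
*have lower limit at least $1$.*

The idea behind (a) and (b) is to add two comb filters to $G_0$. At distance $x$ from the peak, and up to a common phase factor, they behave like $\vartheta_1\cos(rx/2)$ and $\vartheta_2\sin(rx/2)$. The first raises the peak and the second tilts it, so the norm changes by about $\vartheta_1+r^2\vartheta_2^2/8\kappa$.

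Since $\cos^2+\sin^2=1$, any input energy that informs about $\vartheta_2$ is lost for $\vartheta_1$. Spending energy $n$ on $\vartheta_2$ leaves a mean-squared error of about
$$\frac{\sigma^2}{T-n}+2\left(\frac{\sigma^2r^2}{8\kappa n}\right)^2 .\tag{3}$$
Minimizing over $n$ gives the deficiency $\Psi(r)$. The decay class determines how large $r$ can be.

## IV. THE SIGN REVERSAL ALGORITHM

To attain (3), the slope of $f$ must be estimated with variance $\sigma^2r^2/4n$ while only $n$ samples are sacrificed. We now describe an experiment that does this.

### A. Probes

A *probe* has a frequency $\omega$, a unit vector $v\in\mathbb C^m$, and an even length $n=2N$. It uses the complex signal $s_te^{j\omega t}v$, $0\le t<N$. In a *plain* probe, $s_t=1$. In a *reversed* probe, $s_t=(-1)^{\lfloor t/r\rfloor}$ and $N$ is a multiple of $r$.

We apply $\sqrt2$ times the real part of this signal, followed by $\sqrt2$ times its imaginary part. The energy used is exactly $n$. With time counted from the start of the probe, its outcome is
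$$\frac1{\sqrt2N}\sum_{t=0}^{N-1}s_te^{-j\omega t}(y_t+jy_{N+t}).$$

A plain probe measures $G(\omega)v$. The square wave has autocorrelation $1-2k/r$ at lags $0\le k\le r$, so a reversed probe measures approximately $(G(\omega)-\frac{2j}{r}G'(\omega))v$. The phase difference between the two outcomes therefore gives the slope of the gain.

To *align* at $\omega$, we run one plain probe of length $n/r$ on each input channel. We use the outcomes as the columns of a matrix and take its top right singular vector $v$. If $m=1$, this step is skipped and $v=1$.

**Remark 1** A reversed probe spreads its power over the frequencies $\omega+(2k-1)\pi/r$, with weights proportional to $\sin^{-2}((2k-1)\pi/2r)$. These are the nodes and weights of M. Riesz's interpolation formula for the derivative of a trigonometric polynomial [15]. The sine comb of Section III is the extremal function in Bernstein's inequality. Such a pairing of a design with an extremal function is classical for linear functionals [16].

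### B. Input design

The algorithm starts with a pilot experiment. Let $n_0=\lceil T^{3/5}\rceil$ and $K=\lceil T^{1/100}\rceil$. Apply $n_0+K$ independent inputs, uniform on $\{\pm m^{-1/2}\}^m$, and form
$$\hat G(\omega):=\sum_{k=0}^K\hat g_ke^{-j\omega k},\qquad \hat g_k:=\frac m{n_0}\sum_{t=1}^{n_0}y_{t+k}u_t^\top .$$
The peak of $\hat G$ is then refined by Newton steps. The use of several stages when the smoothness is low follows [10].

---

**Algorithm 1** Sign Reversal

1. Input: $T$, $\sigma$, and positive integers $r,S,\lambda$.
2. Run the pilot. Let $\omega_0$ maximize $\|\hat G\|$ on $[0,\pi]$, and let $-\hat\kappa$ be the second derivative of $\|\hat G\|$ there. If $\hat\kappa$ is undefined or outside $[1/\log T,\log T]$, return $0$.
3. Round $(\sigma r^2T/4\hat\kappa)^{2/3}$ up to a multiple $n$ of $2r$. Put $n'=\lambda n$.
4. For $i=1,\dots,S$:
   - Align at $\omega_{i-1}$ to obtain $v$.
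   - At $(\omega_{i-1},v)$, run a plain probe of length $n'$, with outcome $X$.
   - At $(\omega_{i-1},v)$, run a reversed probe of length $n$, with outcome $W$.
   - Put $Q=-\frac r2\operatorname{Im}(X^HW)/|X|$ and $\omega_i=\omega_{i-1}+Q/\hat\kappa$.
5. Align at $\omega_S$. Run a plain probe there with the largest even length $n''$ that fits in the horizon. Call its outcome $Y$.
6. Using the last $X$, return
$$\hat\beta=\frac{n'|X|+n''|Y|}{n'+n''}+\frac{\sigma^2r^2}{8\hat\kappa n}.$$

---

The last term compensates for the average gain lost by missing the peak. The algorithm needs no resets, keeps $|u_t|\le\sqrt2$, and uses neither $G_0$ nor $\delta$. With the parameters below, all its stages fit in the horizon when $T$ is large.

**Theorem 2** *Let $G_0$ be regular.*

*(a) Suppose $\|G_0\|_{\exp}<\infty$. Take $S=1$, $\lambda=\lceil\log T\rceil$, and the least $r$ with $\rho^r\le T^{-1/3}/\log T$. Then*
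$$\limsup_{T\to\infty}\ \sup_{G\in\mathcal B_{\exp}}\frac{\mathcal D^\pi(G,T)}{\Psi(r_T/3)}\le1 .$$

*(b) Suppose $\alpha>2$ and $\|G_0\|_{\rm pol}<\infty$. Take $\lambda=1$, $r=\lceil T^{1/(3\alpha-2)}\rceil$, and a sufficiently large $S$ depending only on $\alpha$. Then*
$$\sup_{G\in\mathcal B_{\rm pol}}\mathcal D^\pi(G,T)=O(T^{2\alpha/(3\alpha-2)}).$$

*(c) Suppose $\|G_0\|_{\exp}<\infty$. Take $S=\lambda=1$ and the least $r$ with $\rho^r\le T^{-1/2}/\log T$. In step 3, use instead the largest multiple $n$ of $2r$ for which step 4 ends by time $T$. Stop after step 4 and return $\omega_1$, projected onto $[0,\pi]$. Then both quantities in (2) have upper limit at most $1$.*

Thus Theorem 1 is sharp, with its constants in (a) and (c), and in order in (b) for $\alpha>2$. The constants in (a) and (c) do not involve the numbers of inputs and outputs. This is because alignment is cheaper than finding the frequency, although only by a factor of order $\log T$.

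## V. EXAMPLE: FIR FILTERS

Knowing that the memory is finite removes the logarithms, but it does not change the exponent $2/3$.

**Corollary 1** *Let $G_0$ be regular, with one input and $g_k=0$ for $k>r$. Let $\ell$ be an odd positive integer with $\sin(\pi/2\ell)\le\sin\omega^*(G_0)$, and assume $r>2\ell$. Let $\mathcal B$ be a sufficiently small ball around $G_0$ among the filters with $g_k=0$ for $k>r$. Then*
$$\Big(1-\frac{2\ell}r\Big)^{4/3}-o(1)\ \le\ \inf_\pi\sup_{G\in\mathcal B}\frac{\mathcal D^\pi(G,T)}{\Psi(r)}\ \le\ 1+o(1).$$

The worst-case mean-squared error over all FIR filters is at least of order $\sigma^2r/T$ [6]. Near a regular filter, the length $r$ enters only through a term of order $(r/T)^{4/3}$.

## VI. CONCLUSIONS

For regular, exponentially stable systems, we have found the exact asymptotic cost of an unknown peak frequency, together with an experiment that pays no more. Under polynomial decay, we have found the order of this cost for $\alpha>2$ and shown that it is at least proportional to $T$ for $\alpha=2$.

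The results are asymptotic and local, and they assume white Gaussian noise and a known decay class. They do not cover tied or flat peaks. The optimal constant remains open under polynomial decay, and for a fixed FIR length it is known only within the factor in Corollary 1.

## APPENDIX

### A. Preliminaries

We use standard perturbation theory [17]. Suppose the largest singular value of $M$ is positive and simple, with left and right singular vectors $\tilde v$ and $v$. Then $\|M\|$, $vv^H$ and $U:=\tilde vv^H$ are locally real-analytic in $M$, and
$$\|M+E\|=\|M\|+\langle U,E\rangle+O(\|E\|^2).\tag{4}$$

Consequently there is an interval $I$ around the peak of $G_0$ with the following properties, uniformly over systems sufficiently close to $G_0$ in $C^2$.

- On $I$, the top singular value gap and $-f''$ are bounded below by positive constants.
- The peak lies in the middle half of $I$, and $\beta-f$ is bounded below by a positive constant on $[0,\pi]\setminus I$.
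- For $i\le2$, the gains of two such systems differ in $C^i(I)$ by at most a constant times the $C^i$ distance of the systems. Their peak frequencies differ by at most a constant times the $C^1$ distance.

Both norms of Section II dominate the $C^2$ norm, so these facts hold on the balls.

**Lemma 1** *Let $G_0$ be regular and $C^\infty$, with norm $\beta_0$, peak $\omega^*$ and curvature $\kappa_0$. Let $\ell$ be an odd positive integer with $\sin(\pi/2\ell)\le\sin\omega^*$. For every integer $r\ge1$ there are real FIR filters $A,B$ of degree at most $r+2\ell$, whose coefficients have norms summing to $O(1)$, such that*
$$|A(\omega)z|^2+|B(\omega)z|^2\le|z|^2\quad\text{for all }\omega,z.\tag{5}$$
*Moreover, if $r^2|\vartheta|\le c_0$, then*
$$\|G_0+\vartheta_1A+\vartheta_2B\|_\infty=\beta_0+\vartheta_1+\frac{r^2\vartheta_2^2}{8\kappa_0}+O(r^4|\vartheta|^3).\tag{6}$$
*The constant $c_0>0$ and the implied constants depend only on $G_0$ and $\ell$.*

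*Proof:* Put $x=\omega-\omega^*$ and
$$p(\omega):=\frac12+\frac12\sin\Big(\ell\arcsin\frac{\sin(\pi/2\ell)\sin\omega}{\sin\omega^*}\Big).$$
Since $\ell$ is odd, $p$ is a trigonometric polynomial of degree $\ell$. It satisfies $0\le p\le1$, $p(\omega)+p(-\omega)=1$ and $p(\omega^*)=1$. Hence $p(-\omega)=1-p(\omega)=O(x^2)$.

Let $U(\omega)$ be the matrix in (4) for $M=G_0(\omega)$, and let $U_*=U(\omega^*)$. Define
$$\Gamma(\omega):=p(\omega)e^{-j(\ell+r/2)x}\Big(\vartheta_1\cos\frac{rx}2+\vartheta_2\sin\frac{rx}2\Big)U_*,$$
$$H(\omega):=\Gamma(\omega)+\overline{\Gamma(-\omega)}=:\vartheta_1A(\omega)+\vartheta_2B(\omega).$$
We have $e^{-jrx/2}\cos(rx/2)=(1+e^{-jrx})/2$ and $e^{-jrx/2}\sin(rx/2)=(1-e^{-jrx})/2j$, which gives the claims about the coefficients. By the triangle inequality, the stacked vector $(Az,Bz)$ has norm at most $(p(\omega)+p(-\omega))|z|$. This is (5).

Write $\epsilon=|\vartheta|$, and let $f_0$ be the gain of $G_0$. Since $\|H\|_\infty\le\epsilon$, a maximizer of $\|G_0+H\|$ in $[0,\pi]$ has $f_0\ge\beta_0-2\epsilon$. It therefore lies in a range $|x|\le C\sqrt\epsilon$, on which $r|x|\le1$ if $c_0$ is small.

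On this range, $H=\vartheta_1U+O(\epsilon r|x|)$. The matrix $G_0+\vartheta_1U$ has top singular value $f_0+\vartheta_1$, with the same singular vectors as $G_0$. Applying (4) at that matrix gives
$$\|G_0+H\|=f_0+\langle U,H\rangle+O(\epsilon^2r^2x^2).$$
The matrices $U(\omega)$ and $e^{-j(\ell+r/2)x}U_*$ have Frobenius norm one and differ by $O(r|x|)$. Their inner product is thus $1-O(r^2x^2)$, and
$$\|G_0+H\|=\beta_0+\vartheta_1+\frac{r\vartheta_2}2x-\frac{\kappa_0}2x^2+O(\epsilon r^2x^2+|x|^3).$$
For small $c_0$, the remainder is at most $\kappa_0x^2/4$ in absolute value. Comparison with $x=0$ then shows that the maximizer has $|x|\le2\epsilon r/\kappa_0$. This smaller range also contains the maximizer $r\vartheta_2/2\kappa_0$ of the quadratic, and on it the remainder is $O(r^4\epsilon^3)$. This proves (6). ∎

The next lemma concerns observations $z_t=\Phi_t\vartheta+e_t$ with $\vartheta\in\mathbb R^2$. Each $\Phi_t$ is determined by the earlier observations and independent random numbers, which we count as data. Put $J:=\sigma^{-2}\sum_t\Phi_t^\top\Phi_t$. The likelihood is proportional to $\exp(L^\top\vartheta-\vartheta^\top J\vartheta/2)$, where $L$ and $J$ are functions of the data.

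**Lemma 2** *Assume $\operatorname{tr}J\le N$ almost surely. Let $\psi=\vartheta_1+c\vartheta_2^2$ with $c>0$, and let $\hat\psi$ be any estimator.*

*(a) If $\vartheta\sim\mathcal N(0,\epsilon^2\mathbf I)$ and $N'=N+2\epsilon^{-2}$, then*
$$\mathbb E\{(\hat\psi-\psi)^2\}\ge\frac1{N'}+\frac32(2c)^{2/3}N'^{-4/3}.$$

*(b) There are absolute constants $\Lambda,c_1>0$ such that, if $M:=(cN)^{2/3}\le N/\Lambda$, then*
$$\sup_{|\vartheta|\le\Lambda/\sqrt M}\mathbb E_\vartheta\{(\hat\psi-\psi)^2\}\ge\frac1N+\frac{c_1M}{N^2}.$$

*Proof of (a):* The posterior is $\mathcal N(\bar\vartheta,\Sigma)$, where $P:=\Sigma^{-1}=J+\epsilon^{-2}\mathbf I$ has trace at most $N'$. Put $w=(1,2c\bar\vartheta_2)^\top$, $w_\perp=(-2c\bar\vartheta_2,1)^\top$ and $q=w_\perp^\top Pw_\perp$. The posterior variance of $\psi$ equals $w^\top\Sigma w+2c^2\Sigma_{22}^2$.

We have $w^\top Pw+q\le|w|^2N'$. The Cauchy–Schwarz inequality therefore gives
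$$w^\top\Sigma w\ge\frac{|w|^4}{|w|^2N'-q}\ge\frac1{N'}+\frac q{N'^2},\qquad \Sigma_{22}\ge\frac1q .$$
Minimizing $q/N'^2+2c^2/q^2$ over $q>0$ proves the bound for every realization of the data.

*Proof of (b):* Give the estimator one extra observation of $\vartheta_1$, so that $\operatorname{tr}J=N$. Let $\vartheta_1$ have density $\varphi(s)=\epsilon^{-1}\cos^2(\pi s/2\epsilon)$ on $[-\epsilon,\epsilon]$, with $\epsilon=\Lambda/(2\sqrt M)$. Its Fisher information is $I_0=4\pi^2M/\Lambda^2$. Independently, let $\vartheta_2$ be uniform on $\{-\theta,0,\theta\}$, with $\theta=1/(10\sqrt M)$.

The Bayes risk is $R_1+R_2$, where
$$R_1=\mathbb E\operatorname{var}(\vartheta_1\mid\text{data},\vartheta_2),\qquad R_2=\mathbb E\big(\mathbb E\{\psi\mid\text{data},\vartheta_2\}-\mathbb E\{\psi\mid\text{data}\}\big)^2 .$$
The van Trees inequality [18] bounds a Bayes mean-squared error below by the inverse of the expected Fisher information plus the prior information. Hence
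$$R_1\ge\frac1{N-\mathbb EJ_{22}+I_0}\ge\frac1N+\frac{\mathbb EJ_{22}-I_0}{N^2}.\tag{7}$$
For large $\Lambda$, this settles the case $\mathbb EJ_{22}\ge M$.

Suppose $\mathbb EJ_{22}<M$. The KL divergence from the law of the data given $\vartheta_2=0$ to that given $\vartheta_2=\pm\theta$ is at most $3M\theta^2/2=3/200$. By Pinsker's inequality, both total variation distances are below $0.09$. The smallest of the three posterior probabilities of $\vartheta_2$, denoted $p_{\min}$, therefore has mean at least $0.82/3$. The event $F=\{J_{11}\ge N/2\}$ fails with probability at most $2/\Lambda$. So $\mathbb E\{\mathbf 1_Fp_{\min}\}\ge1/4$ for large $\Lambda$.

On $F$, integration by parts in the posterior gives
$$\mathbb E\{\vartheta_1\mid\text{data},\vartheta_2\}=\frac{L_1-J_{12}\vartheta_2}{J_{11}}+\frac{\mathbb E\{(\varphi'/\varphi)(\vartheta_1)\mid\text{data},\vartheta_2\}}{J_{11}}.$$
The last term has $L^2$ norm at most $2\sqrt{I_0}/N$ on $F$. Apart from it, the quantity squared in $R_2$ is $c\vartheta_2^2$ plus a data-dependent affine function of $\vartheta_2$. Any such function has second difference $2c\theta^2$ on the three points, so its three squared values sum to at least $(2c\theta^2)^2/6$. Thus
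$$\sqrt{R_2}\ge\frac{c\theta^2}{\sqrt6}-\frac{2\sqrt{I_0}}N=\frac{\sqrt M}N\Big(\frac1{100\sqrt6}-\frac{4\pi}\Lambda\Big).$$
Combining this with (7) and taking $\Lambda$ large proves the claim. ∎

### B. Proof of Theorem 1

Let $G_\vartheta=G_0+\vartheta_1A+\vartheta_2B$. Subtracting the known response of $G_0$ gives the model of Lemma 2, with $\Phi_t=[(Au)_t\ \ (Bu)_t]$. By (5) and Parseval's identity, $\operatorname{tr}J\le N:=T/\sigma^2$ for every realized input. We take $c=r^2/8\kappa_0$.

If an estimation error has second moment at least $R$, then changing it by at most $e$ in $L^2$ leaves a second moment of at least
$$R-2e\sqrt R.\tag{8}$$

*(a)* Fix $0<\eta<1/18$. Take $\epsilon=T^{-1/3+\eta}$ and $r=\lfloor(1/3-2\eta)r_T\rfloor$. On the set $|\vartheta|\le\epsilon\log T$,
$$\|G_\vartheta-G_0\|_{\exp}=O(\rho^{-r}\epsilon\log T)=O(T^{-\eta}\log T).$$
So $G_\vartheta\in\mathcal B_{\exp}$ for large $T$, its curvature tends to $\kappa_0$, and the remainder in (6) is at most $T^{-1+3\eta+o(1)}$.

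Let $\hat\psi$ be $\hat\beta-\beta_0$ clipped to $[-1,1]$. Clipping does not increase the error of the norm estimate on this set. The complement of the set contributes less than any power of $T$ to the Gaussian Bayes risk. Lemma 2(a) and (8) show that the largest mean-squared error of $\hat\beta$ on the set is at least
$$\frac1{N'}+\frac32\Big(\frac{r^2}{4\kappa_0}\Big)^{2/3}N'^{-4/3}-T^{-3/2+3\eta+o(1)} .$$
Here $1/N'=\sigma^2/T-O(T^{-4/3-2\eta})$, and the last term is $o(T^{-4/3})$. The largest deficiency is therefore at least $(1-o(1))\Psi(r)$. Let $\eta\to0$.

*(b)* FIR filters are dense for $\|\cdot\|_{\rm pol}$. After halving $\delta$, we may thus assume that $G_0$ is FIR. Take $r=\lfloor\gamma T^{1/(3\alpha-2)}\rfloor$ with $\gamma>0$ small, so that $r^2\le\gamma^2\sqrt T$. Then $M\asymp(r^2T)^{2/3}$ and $M/N=O(\gamma^{4/3})$. For $|\vartheta|\le\Lambda/\sqrt M$,
$$r^2|\vartheta|+\|G_\vartheta-G_0\|_{\rm pol}=O(r^\alpha/\sqrt M)=O(\gamma^{\alpha-2/3}).$$
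The implied constants do not depend on $\gamma$. For small $\gamma$, both lemmas apply and $G_\vartheta\in\mathcal B_{\rm pol}$.

The remainder in (6) is $O(r^4M^{-3/2})=O(r^2/T)$. By Lemma 2(b) and (8), the largest deficiency is at least
$$c_2(r^2T)^{2/3}-Cr^2\sqrt T\ge(c_2-C\gamma^{2/3})(r^2T)^{2/3},$$
with $c_2,C>0$ independent of $\gamma$. A small fixed $\gamma$ gives the claim.

*(c)* In the construction of Lemma 1, use instead $\Gamma(\omega)=jp(\omega)e^{-j(\ell+r)x}U_*$, and let $H(\omega)=\Gamma(\omega)+\overline{\Gamma(-\omega)}$. Then $\|H\|_\infty\le1$. Consider $G_\vartheta=G_0+\vartheta H$ with scalar $\vartheta\sim\mathcal N(0,\epsilon^2)$, where $\epsilon=T^{-1/2+\eta}$ and $r=\lfloor(1/2-2\eta)r_T\rfloor$. As in (a), $\|G_\vartheta-G_0\|_{\exp}\to0$ uniformly on $|\vartheta|\le\epsilon\log T$.

The function $\langle U,H\rangle$ has derivative $r+O(1)$ at the peak of $G_0$, and its second derivative is $O(r^2)$. By Appendix A, the peak moves by $x=O(r|\vartheta|)$. Its stationarity equation is
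$$0=-\kappa_0x+(r+O(1))\vartheta+O(r^3\vartheta^2),$$
where the $O(1)$ does not depend on $\vartheta$. So $x$ is a linear function of $\vartheta$ with slope $(1+o(1))r/\kappa_0$, up to an error $o(T^{-1/2})$.

The posterior of $\vartheta$ is Gaussian with variance at least $(N+\epsilon^{-2})^{-1}\sim\sigma^2/T$. About any point, a Gaussian of variance $s^2$ has second moment at least $s^2$ and fourth moment at least $3s^4$.

Apply this to $\tilde\omega$, obtained by clipping $\hat\omega$ to within $T^{-1/3}$ of the peak of $G_0$. The second and fourth moments of its error are at least $(1-o(1))V_\eta$ and $(3-o(1))V_\eta^2$, where $V_\eta=\sigma^2r^2/(\kappa_0^2T)$. The region $|\vartheta|>\epsilon\log T$ is again negligible. Outside that region, $|\hat\omega-\omega^*|\ge|\tilde\omega-\omega^*|$ and
$$\beta^2-f(\hat\omega)^2\ge(1-o(1))\,\beta\kappa\,(\tilde\omega-\omega^*)^2 .$$
Letting $\eta\to0$ proves both bounds. ∎

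### C. Proof of Theorem 2

All bounds below are uniform over the relevant ball. An event is *negligible* if its probability is below every power of $T$. All variables below have moments bounded polynomially in $T$, so negligible events can be discarded by the Cauchy–Schwarz inequality.

**The pilot.** Each $\hat g_k$ is unbiased. Given the inputs, its noise part is Gaussian with entry variances $O(1/n_0)$. Its signal part changes by $O(1/n_0)$ when one input is changed, since $\sum\|g_k\|$ is bounded. By the bounded differences inequality [19], all coefficient errors are $O(n_0^{-1/2}\log T)$ outside a negligible event. We condition from now on on a pilot with this property. Then
$$\|\hat G-G\|_{C^2}=O\Big(K^3n_0^{-1/2}\log T+\sum_{k>K}k^2\|g_k\|\Big)=O(T^{-\chi}).$$
We may take $\chi=0.26$ under exponential decay, and $\chi=\min\{1/5,(\alpha-2)/100\}$ under polynomial decay.

On $I$, the function $f''$ is Hölder with exponent $\nu=1$ or $\nu=\min\{1,\alpha-2\}$, respectively. Write $x_i=\omega_i-\omega^*$. Then $x_0=O(T^{-\chi})$, $\hat\kappa-\kappa=O(T^{-\chi\nu})$, and
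$$|x+f'(\omega^*+x)/\hat\kappa|=O(T^{-\chi\nu}|x|)\quad\text{for }x=O(T^{-\chi}).\tag{9}$$
We write $O_*(b)$ for a variable whose conditional $L^q$ norm is $O(b)$ for every finite $q$.

**The probes.** A probe of length $n$ has outcome
$$\sum_kR(k)g_ke^{-j\omega k}v+\zeta+O(1/n),\tag{10}$$
where $R$ is the periodic autocorrelation of $s_t$. The real and imaginary entries of $\zeta$ are independent $\mathcal N(0,\sigma^2/n)$ variables, independent of the past. The last term is determined before the probe starts. It arises because the output at position $t$ of either half differs from its steady state by $O(\sum_{k>t}\|g_k\|)$, and these differences have a bounded sum. The event $|\zeta|>n^{-1/2}\log T$ is negligible.

For a plain probe, $R=1$. For a reversed probe, $R(k)=1-2k/r$ when $k\le r$, and $|R(k)-(1-2k/r)|\le2k/r$ otherwise. With $\tau_r:=\sum_{k>r}k\|g_k\|$, the sum in (10) then equals
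$$G(\omega)v-\frac{2j}rG'(\omega)v+O(\tau_r/r).\tag{11}$$

**One Newton step.** Let $\omega\in I$. Put $a=\sqrt{r/n}$ if $m>1$, and $a=0$ if $m=1$. By (10) and Appendix A, alignment gives a vector $v$ within $O_*(a)$ of a top right singular vector. Put $\mu=G(\omega)v$ and $\mu'=G'(\omega)v$. Then
$$|\mu|=f(\omega)-O_*(a^2),\qquad \operatorname{Re}(\mu^H\mu')/|\mu|=f'(\omega)+O_*(a).\tag{12}$$
The first relation holds because the singular vector maximizes $|G(\omega)v|$. The second holds because its left side is smooth in $v$ and, by (4), equals $f'$ at the singular vector.

Let $\zeta_X$ and $\zeta_W$ be the noises of the two probes. Define
$$Z':=\frac{\sqrt{n'}}\sigma\frac{\operatorname{Im}(\mu^H\zeta_X)}{|\mu|},\qquad Z:=-\frac{\sqrt n}\sigma\frac{\operatorname{Im}(X^H\zeta_W)}{|X|}.$$
Both are standard normal, and $Z$ is independent of everything before the reversed probe. By (10) and (11),
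$$Q=\frac{\sigma r}{2\sqrt n}Z+\frac r2\frac{\operatorname{Im}(\mu^HX)}{|X|}+\frac{\operatorname{Re}(X^H\mu')}{|X|}+O\Big(\tau_r+\frac rn\Big).$$
Substitute $X=\mu+\zeta_X+O(1/n')$ and use (12). Since $n'\ge n$,
$$Q=f'(\omega)+\frac{\sigma r}2\Big(\frac Z{\sqrt n}+\frac{Z'}{\sqrt{n'}}\Big)+O_*\Big(\tau_r+a+\frac1{\sqrt{n'}}+\frac rn\Big).\tag{13}$$
Every term except the one containing $Z$ is determined before the reversed probe.

**The final estimate.** Let $\mu_X$ and $\mu_Y$ be the vectors $\mu$ for the last $X$ and for $Y$. Put $\bar n=n'+n''$ and $b=\sigma^2r^2/(8\hat\kappa n)$. For $\mu\ne0$ and any $z$,
$$0\le|\mu+z|-|\mu|-\frac{\operatorname{Re}(\mu^Hz)}{|\mu|}\le\frac{|z|^2}{2|\mu|}.$$
Together with (10), this gives
$$\hat\beta-\beta=\xi_X+\xi_Y+\Xi+O_*(1/T),\tag{14}$$
where
$$\xi_X=\frac{n'}{\bar n}\frac{\operatorname{Re}(\mu_X^H\zeta_X)}{|\mu_X|},\qquad \xi_Y=\frac{n''}{\bar n}\frac{\operatorname{Re}(\mu_Y^H\zeta_Y)}{|\mu_Y|},$$
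$$\Xi=b-\frac{n'}{\bar n}(\beta-|\mu_X|)-\frac{n''}{\bar n}(\beta-|\mu_Y|).$$
The variables $\xi_X$ and $\xi_Y$ are centered Gaussians whose variances sum to $\sigma^2/\bar n$. Also, $\xi_Y$ is independent of $(\xi_X,\Xi)$. In (a) and (b) below, $\Xi=O_*(T^{-1/2})$, so (14) yields
$$\mathbb E\{(\hat\beta-\beta)^2\}=\frac{\sigma^2}{\bar n}+\mathbb E\{\Xi^2\}+2\mathbb E\{\xi_X\Xi\}+O(T^{-3/2}).\tag{15}$$
The choice of $n$ in step 3 gives $2b^2\sim\sigma^2n/(2T^2)$.

*(a)* Here $r\sim r_T/3$ and $n\asymp T^{2/3}\log^{4/3}T$. Put $h=\sigma r/(2\hat\kappa\sqrt n)$, so that $b=\hat\kappa h^2/2$. We have $\tau_r=O(r\rho^r)=O(h\log^{-1/3}T)$. Both $a$ and $r/\sqrt{n'}$ are $O(h\log^{-1/2}T)$, and the error in (9) is $O(T^{-0.52})$. Hence (13) gives
$$x_1=hZ+\Delta,\qquad \Delta=O_*(h\log^{-1/3}T),$$
with $Z$ independent of $(\Delta,\xi_X)$.

By (12), $\beta-|\mu_Y|=\kappa x_1^2/2+O_*(h^3+a^2)$. The term of $\Xi$ containing $\mu_X$ is $O_*(T^{-0.52}n'/T)$, which is smaller than $b$ by a power of $T$. Likewise, $\kappa/\hat\kappa-1$ and $n''/\bar n-1$ decay as powers of $T$. Therefore
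$$\Xi=b(1-Z^2)-\kappa hZ\Delta+O_*(b\log^{-2/3}T).$$
It follows that $\mathbb E\{\Xi^2\}\sim2b^2$. The first two terms of $\Xi$ are orthogonal to $\xi_X$, and $\xi_X=O_*(b\log^{1/2}T)$. Thus $\mathbb E\{\xi_X\Xi\}=o(b^2)$.

The pilot and the alignments use $o(n)$ samples, so $\bar n=T-(1+o(1))n$. Now (15) gives
$$\mathcal D^\pi=(1+o(1))\Big(n+\frac n2\Big)=(1+o(1))\Psi(r_T/3).$$

*(b)* Here $n\asymp r^{2\alpha}\asymp T^{2\alpha/(3\alpha-2)}=o(T)$ and $\tau_r=O(r^{1-\alpha})=O(r/\sqrt n)$. By (9) and (13),
$$|x_i|\le CT^{-\chi\nu}|x_{i-1}|+O_*(r/\sqrt n).$$
Since $r/\sqrt n=O(T^{-1/4})$ and $\chi\le1/5$, all iterates stay in the range of (9) outside a negligible event. Take $S\ge1+1/(\chi\nu)$. Then $x_{S-1}$ and $x_S$ are $O_*(r/\sqrt n)$.

By (12), $\Xi=O_*(r^2/n)=O_*(\sqrt n/T)$. Also $\xi_X=O_*(\sqrt n/T)$ and $\bar n=T-O(n)$. So (15) gives $\mathcal D^\pi=O(n)$.

*(c)* Here $r\sim r_T/2$ and $n=n'\sim T/2$. The remainders in (9) and (13) are $o(r/\sqrt T)$ in every $L^q$. Up to such a remainder,
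$$x_1=\frac{\sigma r}{2\kappa\sqrt n}(Z+Z').$$
This is a centered Gaussian with variance $(1+o(1))V$. The second and fourth moments of $x_1$ are therefore asymptotic to $V$ and $3V^2$. The expansion $\beta^2-f(\omega^*+x)^2=\beta\kappa x^2+O(|x|^3)$ finishes the proof. ∎

### D. Proof of Corollary 1

For the lower bound, repeat the proof of Theorem 1(a) with the fixed comb parameter $r-2\ell$. The perturbations then have degree at most $r$, and the resulting bound is $(1-o(1))\Psi(r-2\ell)$.

For the upper bound, run Algorithm 1 with the given $r$, $S=1$ and $\lambda=\lceil\log T\rceil$. Then $\tau_r=a=0$, and no samples are spent on alignment. The proof of Theorem 2(a), now with $n\asymp T^{2/3}$, gives $(1+o(1))\Psi(r)$. ∎
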